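# A Short Proof of Posterior Consistency for Kernel Density Bayesian Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

Bayesian inverse reinforcement learning (IRL) uses a posterior distribution to describe what an agent's behavior reveals about its reward function. In kernel density Bayesian IRL (KD-BIRL), Mandyam, Li, Cai, Jones, and Engelhardt estimate the likelihood from training demonstrations, and their main theorem states that the resulting posterior is consistent in $L_1$. Existing proofs of such results either construct uniformly consistent tests or divide the incorrect parameters into small pieces that are treated separately. We give a self-contained proof that does neither. When demonstrations are read in pairs, one explicit bounded function separates the expert from all distant reward functions at once. Consistency then follows from a quadratic bound on the exponential, Jensen's inequality, and the law of large numbers. We also prove the required convergence of the kernel estimate, and we show that the order in which the two sample sizes grow cannot be reversed.

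## 1 Introduction

IRL methods try to explain observed behavior by a reward function. Several rewards can induce the same behavior, so the most that a Bayesian method can achieve is to concentrate on rewards whose behavior is close to the expert's. Mandyam et al. [9, Theorem 4.2] state this guarantee for KD-BIRL, assuming a compact reward space and a prior that charges every Kullback–Leibler (KL) neighborhood of the truth. The theorem also appears in the journal version [10].

Their argument, however, rests on several substantial results. It uses error expansions for multivariate kernel estimators, passes to a quotient of the reward space, obtains tests from a general existence theorem for uniformly consistent estimators, and applies Schwartz's theorem. It also leaves implicit the passage from convergence of likelihoods to convergence of posteriors.

The central difficulty is that the expert's distribution may be a mixture of distributions that are all far from it. In that case, the mean of a function of one demonstration cannot separate it from all of them. We remove this difficulty by using two demonstrations, for which a squared distance to the truth is itself a mean. This paper makes three contributions.

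1. We write down one function of two demonstrations that separates the expert from the entire complement of any $L_1$ neighborhood (Section 3).
2. We use it to prove the consistency theorem, including the kernel estimation step, without quoting any result from Bayesian asymptotics or kernel smoothing (Section 4).
3. We show that the order of limits used in the proof in [9], with the training set growing first, cannot be dropped (Appendix A.3).

## 2 Preliminaries

### 2.1 Background: Bayesian IRL

A demonstration is a state-action pair $x=(s,a)$, which we regard as a point of $\mathbb R^k\times\mathbb Z^l$. This allows continuous and discrete coordinates, and either $k$ or $l$ may be zero. Integrals in $x$ are taken against the product of Lebesgue and counting measure. We write $\|\cdot\|$ for the $L_1$ norm and $|\cdot|$ for the Euclidean norm.

Each reward $R\in\mathcal R\subseteq\mathbb R^d$ induces a distribution $P_R$ on demonstrations, with density $p_R(x)=p(x\mid R)$ jointly measurable in $(x,R)$. The expert has reward $R^\star\in\mathcal R$, and we abbreviate $P_\star=P_{R^\star}$ and $p_\star=p_{R^\star}$. The expert demonstrations $X_1,X_2,\dots$ are i.i.d. from $P_\star$. We use $\mathbb E$ for expectation under the actual law of the data, and $\mathbb E_R$ when the $X_i$ are drawn from $P_R$ instead.

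Given a prior $\Pi$, the exact posterior is

$$
\Pi^n(B)=\frac{\int_B L_n\,d\Pi}{\int_{\mathcal R} L_n\,d\Pi},
\qquad
L_n(R)=\prod_{i=1}^n\frac{p_R(X_i)}{p_\star(X_i)}. \tag{1}
$$

Consistency concerns the neighborhoods $B_\epsilon=\{R:\|p_R-p_\star\|<\epsilon\}$. As in Schwartz's theorem and in [10], the divergence is $\mathrm{KL}(R^\star,R)=\int p_\star\log(p_\star/p_R)$.

### 2.2 Previous Work

Consistency of the exact posterior is classical. Schwartz [13] derives it from KL support and uniformly consistent tests, whose errors are first made exponentially small. Mandyam et al. obtain the tests from van der Vaart [15, Lemma 10.6]. One can instead upgrade weak consistency by an identifiability argument, as in Bariletto, Flores, and Walker [1]. Weak consistency is then the input, and its usual proof covers the alternative by finitely many half-spaces and builds a Hoeffding test for each [6].

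The simplest complete argument we know is Walker's square-root method [16], in the form given by Choi and Ramamoorthi [3, Lemma 3.6 and Theorems 3.7, 3.8, and 4.1]; see also [11]. It covers the alternative by small $L_1$ balls and converts $L_1$ separation into a Hellinger affinity bound valid for every mixture over a ball. It extends that bound to $n$ observations by induction on predictive densities, and finally sums over the cover. Our proof replaces these four steps by the identity (3) and the one-line estimate (4). Because (4) is linear in the distribution of the data, independence and Fubini's theorem carry it to $n$ observations and to mixtures.

We borrow several ideas. The closest is Schwartz's use of blocks of observations: in the formulation of [3, Theorem 3.7], one assumes that a set is separated from the truth for some block length. Our observation is that length two suffices for the whole alternative, with an explicit separating function that can be used directly. That function is a centered kernel, and its sum over disjoint pairs is a one-sample form of the linear-time maximum mean discrepancy statistic of Gretton et al. [7]. Exponential weighting is Chernoff's method [2], and related products appear in testing by betting with kernels [14] and with pairs [12]. Our lower bound on the denominator of (1) is the standard one [6, Lemma 4.4.1]. Lemma 4.1 adapts standard $L_1$ arguments for kernel estimators [4, 5].

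## 3 Methods

### 3.1 The kernel density posterior

KD-BIRL estimates $p_R$ from training data $(Y_j,R_j)_{j=1}^m$, where $R_j\sim u$ and $Y_j\mid R_j\sim P_{R_j}$. As in the kernel density theory invoked in [9], these pairs are i.i.d. They are independent of the expert demonstrations. For bandwidths $h=h_m$ and $h'=h'_m$, the Gaussian conditional kernel density estimate and its posterior are

$$
\widehat p_{m,R}(x)=\frac{\sum_{j=1}^m v_j(R)\,\varphi_h(x-Y_j)}{\sum_{j=1}^m v_j(R)},
\qquad
\Pi_m^n(dR)\propto\prod_{i=1}^n\widehat p_{m,R}(X_i)\,\Pi(dR). \tag{2}
$$

Here $v_j(R)=e^{-|R-R_j|^2/h'^2}$, and $\varphi_h$ is the probability density proportional to $e^{-|x|^2/h^2}$, so that $\varphi_h\le h^{-k}$. The normalizing constant of $\varphi_h$ cancels in the posterior, so $\Pi_m^n$ is the measure defined in [9, Equation (6)].

We work under three standing conditions.

- **(A1)** The map $R\mapsto p_R$ is continuous in $L_1$.
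- **(A2)** For $\Pi$-almost every $R$, $\ \liminf_{r\to0}r^{-d}\,u(\{R':|R'-R|\le r\})>0$.
- **(A3)** As $m\to\infty$, we have $h\to0$, $h'\to0$, and $mh^kh'^d\to\infty$.

Condition (A2) says that the training rewards cover the prior. Appendix A.2 explains how these conditions follow from the setting of [9]. We do not need the differentiability or square-integrability assumed there.

### 3.2 Separating reward functions with pairs of demonstrations

Suppose an agent chooses between two actions with probabilities $R$ and $1-R$, and $R^\star=1/2$. Then $P_\star$ is the average of $P_0$ and $P_1$. However, two independent actions agree with probability $\frac12+2(R-\frac12)^2$, which is larger for every incorrect $R$ than for $R^\star$.

The same construction works in general. Enumerate the rational vectors in $\mathbb R^{k+l}$ as $t_1,t_2,\dots$, let $A_j=\{x:x\le t_j\text{ coordinatewise}\}$, and set

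$$
\kappa(x,y)=\sum_{j\ge1}2^{-j}\big(\mathbf 1_{A_j}(x)-P_\star(A_j)\big)\big(\mathbf 1_{A_j}(y)-P_\star(A_j)\big).
$$

Then $|\kappa|\le1$, and by independence,

$$
D(R):=\mathbb E_R\,\kappa(X_1,X_2)=\sum_{j\ge1}2^{-j}\big(P_R(A_j)-P_\star(A_j)\big)^2. \tag{3}
$$

The function $D$ is continuous by (A1). It vanishes exactly when $P_R=P_\star$, because a distribution function is determined by its values at rational points.

## 4 Theoretical guarantees

We begin with the likelihood estimate, for which a bias and variance calculation suffices.

**Lemma 4.1.** *Under (A1)–(A3), $\mathbb E\|\widehat p_{m,R}-p_R\|\to0$ as $m\to\infty$, for $\Pi$-almost every $R$.*

*Proof.* Fix $R$ as in (A2) and put $\beta=\mathbb E\,v_1(R)$. Since $v_1(R)\ge e^{-1}$ when $|R_1-R|\le h'$, there is $c>0$ such that $\beta\ge ch'^d$ for large $m$. Define

$$
g(x)=\frac1{m\beta}\sum_{j=1}^m v_j(R)\,\varphi_h(x-Y_j).
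$$

Then $\widehat p_{m,R}=g/\!\int g$. By the normalization inequality (7) in Appendix A.1, it is enough to show that $\mathbb E\|g-p_R\|\to0$.

The mean $\bar g=\mathbb Eg=\beta^{-1}\mathbb E[v_1(R)\,\varphi_h*p_{R_1}]$ is a probability density. Splitting according to whether $|R_1-R|\le r$ gives

$$
\|\bar g-p_R\|\le\|\varphi_h*p_R-p_R\|+\sup_{|R'-R|\le r}\|p_{R'}-p_R\|+\frac{2e^{-r^2/h'^2}}{\beta}.
$$

Letting $m\to\infty$ and then $r\to0$ shows that $\|\bar g-p_R\|\to0$.

Since $v_j\varphi_h\le h^{-k}$, we have $\operatorname{Var}g(x)\le\eta^2\bar g(x)$, where $\eta=(m\beta h^k)^{-1/2}\to0$ by (A3). Thus $\mathbb E|g-\bar g|\le\eta\sqrt{\bar g}\le\eta\bar g+\eta$ pointwise. Using $\mathbb E\int g=1$ and $(p_R-g)_+\le p_R$, we obtain

$$
\mathbb E\|g-p_R\|=2\int\mathbb E(p_R-g)_+\le2\|\bar g-p_R\|+2\eta+2\int\min(p_R,\eta).
$$

The last term tends to zero by dominated convergence. $\square$

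We can now prove the theorem of Mandyam et al. As in their proof, $m$ tends to infinity first.

**Theorem 4.2.** *Assume (A1)–(A3). Suppose that $\mathcal R$ is compact and that $\Pi(\{R:\mathrm{KL}(R^\star,R)<\delta\})>0$ for every $\delta>0$. Then, for every $\epsilon>0$,*

$$
\Pi_m^n(B_\epsilon)\ \xrightarrow[m\to\infty]{\text{in probability}}\ \Pi^n(B_\epsilon)\ \xrightarrow[n\to\infty]{\text{almost surely}}\ 1.
$$

*In particular, $\lim_{n\to\infty}\lim_{m\to\infty}\mathbb E\,\Pi_m^n(B_\epsilon)=1$.*

*Proof.* **The limit in $n$.** The set $F=\mathcal R\setminus B_\epsilon$ is compact by (A1), and $D$ is continuous and positive on it. Choose $\lambda\in(0,1)$ with $D\ge3\lambda$ on $F$, and put $G=\lambda^2-\lambda\kappa$. Equation (3) gives $\mathbb E\,G(X_1,X_2)=\lambda^2$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, it also gives

$$
\mathbb E_R\,e^{G(X_1,X_2)}\le e^{\lambda^2}\big(1-\lambda D(R)+\lambda^2\big)\le e^{-\lambda^2}
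\qquad\text{for all }R\in F. \tag{4}
$$

Let $S_n=\sum_{i\le n/2}G(X_{2i-1},X_{2i})$ and $V_n=e^{S_n}\int_FL_n\,d\Pi$. By Fubini's theorem and independence of the pairs,

$$
\mathbb E\,V_n\le\int_F\mathbb E_R\,e^{S_n}\,\Pi(dR)\le e^{-\lambda^2\lfloor n/2\rfloor}.
$$

Hence $\sum_nV_n$ has finite mean, and $V_n\to0$ almost surely.

Next let $K=\{R:\mathrm{KL}(R^\star,R)<\lambda^2/4\}$, which has positive prior mass, and define

$$
\ell(x)=\frac1{\Pi(K)}\int_K\log\frac{p_\star(x)}{p_R(x)}\,\Pi(dR).
$$

The negative part of the integrand is at most $p_R/p_\star$, whose $P_\star$-mean is at most one. Fubini's theorem therefore shows that $\ell(X_1)$ is integrable, with mean at most $\lambda^2/4$. By Jensen's inequality, almost surely,

$$
\int_{\mathcal R} L_n\,d\Pi\ge\Pi(K)\exp\Big(-\sum_{i=1}^n\ell(X_i)\Big)>0. \tag{5}
$$

The left side has mean at most one, so it is also finite and (1) is well defined. Consequently,

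$$
\Pi^n(F)\le\frac{V_n}{\Pi(K)}\exp\Big(\sum_{i=1}^n\ell(X_i)-S_n\Big). \tag{6}
$$

By the strong law of large numbers, the exponent divided by $n$ converges almost surely to $\mathbb E\,\ell(X_1)-\lambda^2/2\le-\lambda^2/4$. Thus $\Pi^n(F)\to0$ almost surely.

**The limit in $m$.** Fix $n$, write $\mathbf X=(X_1,\dots,X_n)$, and set

$$
\Delta_m(\mathbf x)=\int\Big|\prod_{i=1}^n\widehat p_{m,R}(x_i)-\prod_{i=1}^np_R(x_i)\Big|\,\Pi(dR).
$$

Replacing one factor at a time, and then using Lemma 4.1 and bounded convergence, we find

$$
\mathbb E\int\Delta_m(\mathbf x)\,d\mathbf x\le n\int\mathbb E\|\widehat p_{m,R}-p_R\|\,\Pi(dR)\longrightarrow0.
$$

The vector $\mathbf X$ has a fixed density and is independent of the training data, so $\Delta_m(\mathbf X)\to0$ in probability (Appendix A.1). The normalization inequality (7), applied in $L_1(\Pi)$, gives

$$
\big|\Pi_m^n(B_\epsilon)-\Pi^n(B_\epsilon)\big|\le\frac{2\Delta_m(\mathbf X)}{\int\prod_{i=1}^np_R(X_i)\,\Pi(dR)}.
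$$

The denominator does not depend on $m$ and is almost surely positive by (5). This proves the limit in $m$. The statement about expectations follows by bounded convergence. $\square$

Theorem 4.2 shows that the posterior concentrates near the rewards that reproduce the expert's behavior. No quotient space is needed, because $D$ vanishes on exactly those rewards.

## 5 Discussion and Conclusion

Reading demonstrations in pairs places the whole alternative in a single half-space, $\{\mathbb E_R\,\kappa\ge3\lambda\}$, where one exponential weight controls it. Compactness serves only to give $D$ a positive minimum on $F$. Inequality (6) also recovers the exponential decay of $\Pi^n(F)$ provided by the classical proofs.

The kernel estimator enters only through the conclusion of Lemma 4.1, so any conditional density estimator with that property can replace it. The proof does rely on independent demonstrations, as does the application of Schwartz's theorem in [9].

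The theorem implies that there are thresholds $m_n$ such that $\Pi_m^n(B_\epsilon)\to1$ in probability whenever $n\to\infty$ and $m\ge m_n$. Appendix A.3 shows that some restriction of this kind is necessary. We do not determine how fast the thresholds must grow.

## References

[1] N. Bariletto, B. Flores, and S. G. Walker, "Posterior consistency in parametric models via a tighter notion of identifiability," arXiv:2504.11360, 2025.

[2] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *The Annals of Mathematical Statistics*, vol. 23, pp. 493–507, 1952.

[3] T. Choi and R. V. Ramamoorthi, "Remarks on consistency of posterior distributions," *IMS Collections*, vol. 3, pp. 170–186, 2008.

[4] L. Devroye, "On the almost everywhere convergence of nonparametric regression function estimates," *The Annals of Statistics*, vol. 9, pp. 1310–1319, 1981.

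[5] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[6] J. K. Ghosh and R. V. Ramamoorthi, *Bayesian Nonparametrics*. Springer, 2003.

[7] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *Journal of Machine Learning Research*, vol. 13, pp. 723–773, 2012.

[8] P. Hall, "On Kullback–Leibler loss and density estimation," *The Annals of Statistics*, vol. 15, pp. 1491–1519, 1987.

[9] A. Mandyam, D. Li, D. Cai, A. Jones, and B. E. Engelhardt, "Kernel density Bayesian inverse reinforcement learning," preprint, September 5, 2022.

[10] A. Mandyam, D. Li, J. Yao, A. Jones, D. Cai, and B. E. Engelhardt, "KD-BIRL: Kernel density Bayesian inverse reinforcement learning," *Transactions on Machine Learning Research*, 2024. arXiv:2303.06827.

[11] R. V. Ramamoorthi, K. Sriram, and R. Martin, "On posterior concentration in misspecified models," *Bayesian Analysis*, vol. 10, 2015. arXiv:1312.4620.

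[12] A. Saha and A. Ramdas, "Testing exchangeability by pairwise betting," in *International Conference on Artificial Intelligence and Statistics*, 2024.

[13] L. Schwartz, "On Bayes procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 4, pp. 10–26, 1965.

[14] S. Shekhar and A. Ramdas, "Nonparametric two-sample testing by betting," *IEEE Transactions on Information Theory*, vol. 70, 2024.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 2000.

[16] S. Walker, "New approaches to Bayesian consistency," *The Annals of Statistics*, vol. 32, pp. 2028–2043, 2004.

## A Appendix

### A.1 Elementary facts about $L_1$

*Normalization.* If $f,g\ge0$ have positive finite integrals, then

$$
\Big\|\frac f{\int f}-\frac g{\int g}\Big\|\le\frac{|\int f-\int g|+\|f-g\|}{\int f}\le\frac{2\|f-g\|}{\int f}. \tag{7}
$$

This is the triangle inequality through $g/\!\int f$.

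*Smoothing.* For integrable $f$, we have $\|\varphi_h*f\|\le\|f\|$ and

$$
\|\varphi_h*f-f\|\le\int\varphi_h(y)\,\|f(\cdot-y)-f\|\,dy.
$$

The right side tends to zero with $h$, since translation is continuous in $L_1$ and $\varphi_h$ concentrates at the origin.

*Evaluation at a random point.* Suppose $\mathbf X$ has density $f$ and is independent of a random function $\Delta_m\ge0$. For all $t,M>0$,

$$
\Pr\big(\Delta_m(\mathbf X)>t\big)\le\Pr\big(f(\mathbf X)>M\big)+\frac Mt\,\mathbb E\int\Delta_m.
$$

Hence $\mathbb E\int\Delta_m\to0$ implies $\Delta_m(\mathbf X)\to0$ in probability.

### A.2 Relation to the original hypotheses

Theorem 4.2 of [9] inherits the assumptions of Lemma 4.1 of that paper. They relate to ours as follows.

*Condition (A1).* The likelihood in [9] is twice differentiable and hence continuous in $R$, so Scheffé's lemma gives (A1). This condition is also a hypothesis of the result of van der Vaart used there [9, Lemma A.2].

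*Condition (A2).* In [9], the same density $p(R)$ denotes the prior and the marginal of the training rewards. By the Lebesgue differentiation theorem, (A2) holds in that case, and more generally whenever $u$ has a density and $\Pi\ll u$. It also holds for every prior when $\mathcal R$ is a cube and $u$ is uniform.

*Condition (A3).* The proof of [9, Lemma 4.1] assumes vanishing bandwidths and needs the variance term of [9, Theorem A.1] to vanish. For the product kernel, this is (A3). That proof treats bandwidths as variances. With this convention, and with the exponent $p$ read as the dimension of $(s,a,R)$, the stated conditions give $mh^{k+d}\to\infty$ and $mh'^{k+d}\to\infty$ in our notation. Their weighted geometric mean gives $mh^kh'^d\to\infty$.

Our proof does not depend on this reading of the hypotheses. Conditions (A2) and (A3) are used only for Lemma 4.1. Its conclusion also holds whenever $\widehat p_{m,R}(x)\to p_R(x)$ pointwise in probability, by dominated convergence in

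$$
\mathbb E\|\widehat p_{m,R}-p_R\|=2\int\mathbb E(p_R-\widehat p_{m,R})_+.
$$

Thus any assumptions that yield the conclusion of [9, Lemma 4.1] may replace (A2) and (A3).

### A.3 The order of the limits

The following example is not used in the proof of Theorem 4.2. It shows that the double limit in [9] cannot be read as an unrestricted joint limit. The mechanism is the sensitivity of kernel log-likelihoods to heavy tails, studied by Hall [8].

**Proposition A.1.** *There is a model satisfying the hypotheses of Theorem 4.2, and the smoothness and bandwidth conditions of [9, Lemma 4.1], such that for some $\epsilon>0$,*

$$
\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb E\,\Pi_m^n(B_\epsilon)=0.
$$

*Proof.* Take $x\in\mathbb R$, $\mathcal R=[0,1]\cup[3,4]$, and $R^\star=0$. Let $p_\star$ be a smooth density that vanishes for $x\le1$ and is a positive multiple of $x^{-3/2}$ for $x\ge2$. For $x\geq 1$, define

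$$
p_R(x)\propto
\begin{cases}
p_\star(x)\,e^{-Rx^{1/5}},&R\in[0,1],\\
p_\star(x)\,e^{-x^{1/20}},&R\in[3,4],
\end{cases}
$$

and set $p_R=0$ elsewhere. Let $\Pi=u$ have density proportional to $\psi(R)+\psi(R-3)$, where $\psi(t)=e^{-1/(t(1-t))}$ on $(0,1)$ and $\psi=0$ elsewhere. With $L=\log m$, take $h=1/L$ and $h'=e^{-\sqrt L}$.

Since $\mathbb E X_1^{2/5}<\infty$, the likelihood is twice continuously differentiable in $(x,R)$. Its derivatives of order at most two are $O(x^{-11/10})$ uniformly in $R$, and so are square integrable. The bound $\mathrm{KL}(R^\star,R)\le R\,\mathbb EX_1^{1/5}$ on $[0,1]$ gives KL support. Both bandwidths decay more slowly than every negative power of $m$. All the hypotheses therefore hold. With $\epsilon=\|p_3-p_\star\|>0$, we have $B_\epsilon\subseteq[0,1]$.

For constants $c,C>0$ and large $m$,

$$
\begin{aligned}
\Pr(R_1\le1,\ Y_1>L^{10})&\le C\int_0^1e^{-1/R-RL^2}\,dR\le Cm^{-2},\\
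\Pr(R_1\ge3,\ Y_1>L^{21})&\le Ce^{-L^{21/20}}=o(1/m),\\
\Pr(R_1\ge3,\ Y_1>L^{10}+1)&\ge cL^{-15}e^{-2\sqrt L}\gg1/m.
\end{aligned}
$$

Let $Y_J$ be the largest training demonstration. With probability tending to one, the following all hold:

- Some $R_j$ lies in $[0,1]$.
- Every $j$ with $R_j\in[0,1]$ has $Y_j\le Y_J-1$.
- $Y_J\le L^{21}$.

Fix such a training set. Then $R_J\in[3,4]$, and $U=\{R'\in[3,4]:|R'-R_J|\le h'\}$ has positive prior mass. For $R'\in U$, the $J$th term of (2) alone gives

$$
\widehat p_{m,R'}(x)\ge\frac{\varphi_h(x-Y_J)}{em}.
$$

Now take $R\in[0,1]$. Each ratio $\varphi_h(x-Y_j)/\varphi_h(x-Y_J)$ is at most $e^{L^{44}}$ for $0\le x\le Y_J$, and at most one for $x\ge Y_J$. Hence $\widehat p_{m,R}(x)\le e^{L^{44}}\varphi_h(x-Y_J)$ for all $x\ge0$.

Put $T=h'^{-2}$ and suppose $x\ge Y_J+T$. If $R_j\le1$, the ratio above is at most $e^{-2T}$. If $R_j\ge3$, the normalized weight $v_j(R)/\sum_iv_i(R)$ is at most $e^{-4T}/e^{-T}$. Hence $\widehat p_{m,R}(x)\le me^{-2T}\varphi_h(x-Y_J)$ for these $x$.

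Combining the bounds, for all $R\in[0,1]$, $R'\in U$, and $x\ge0$,

$$
\log\frac{\widehat p_{m,R'}(x)}{\widehat p_{m,R}(x)}\ge\gamma(x):=2T\,\mathbf 1\{x\ge Y_J+T\}-L^{44}-2L-1.
$$

The tail of $p_\star$ gives $\int\gamma\,p_\star\ge ce^{\sqrt L}-O(L^{44})$, which is positive for large $m$. By the strong law, conditionally on the training set,

$$
\Pi_m^n([0,1])\le\frac1{\Pi(U)}\exp\Big(-\sum_{i=1}^n\gamma(X_i)\Big)\xrightarrow[n\to\infty]{}0
\quad\text{almost surely}.
$$

Therefore $\limsup_n\mathbb E\,\Pi_m^n(B_\epsilon)$ is at most the probability that one of the three listed properties fails, and this probability tends to zero as $m\to\infty$. $\square$
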